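# Analog Lagrange Coded Computing on the Sphere: The Optimal Accuracy–Privacy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master evaluates a polynomial of degree $D$ on $k$ real inputs using $N$ workers, of which $s$ may straggle and $t$ may collude. Analog Lagrange coded computing (ALCC), due to Soleymani, Mahdavifar and Avestimehr, does this in floating point with $N=D(k+t-1)+s+1$. Its authors analyzed one placement of the interpolation nodes and asked for the best one. We determine the optimal trade-off for $t\ge3$. Let $\kappa=D(t-1)+s+1$. For data range $r$, leakage $\eta$ and roundoff $\varepsilon$, the least error for the monomial $x^D$ is
$$\big(\Theta(N/\kappa)\big)^{\kappa/2}(r/\eta)^D\varepsilon,$$
with constants depending only on $D$. The optimum is over all nodes, all polynomial or rational Lagrange encoders, and all additive masks. It is attained by a protocol that works for every polynomial and spreads its nodes over the Riemann sphere. With evaluation points on a circle, as in ALCC and its recent optimized versions, the best exponent is $\kappa-1$ instead of $\kappa/2$. Finally, a constant fraction of additional workers makes our error bound independent of $k$.

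**Index Terms:** coded computing, analog secret sharing, numerical stability, converse bounds.

## I. Introduction

Lagrange coded computing [2] places a batch of inputs on a randomly masked polynomial and sends one evaluation to each worker. Over a finite field, all choices of distinct interpolation nodes perform equally well. In floating point their geometry matters twice. It determines how large a mask is needed against the worst coalition, and how much decoding magnifies the workers' rounding errors.

Soleymani, Mahdavifar and Avestimehr [1] introduced the analog version of this scheme, with nodes on two concentric circles. They bounded its error [1, Thm. 4] and its leakage [1, Thm. 6]. They left open which Lagrange nodes give the best trade-off, and what that trade-off is.

### A. Our contribution

Put
$$\kappa=D(t-1)+s+1,\qquad \Delta=N-Dk-\kappa\ge0,\qquad \mu=\frac{N}{N-Dk}=\frac{N}{\kappa+\Delta}.$$
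The setting of [1] is $\Delta=0$. We call the ratio of the error to $(r/\eta)^D\varepsilon$ the *amplification*. For $t\ge3$ we prove the following.

1. For every $\Delta\ge0$, a new protocol has amplification at most $(C\mu)^{\kappa/2}$ (Theorem 7). As in ALCC, each worker receives one share and evaluates the given polynomial once.
2. For $\Delta=0$, every scheme has amplification at least $(c\mu)^{\kappa/2}$ (Theorem 13(i)). The two bounds are uniform in $k$, $t$ and $s$.
3. For $\Delta=0$, fixed $D,t,s$, and evaluation at roots of unity, the best Lagrange nodes give amplification $k^{\kappa-1}$, up to logarithmic factors (Theorems 13(ii) and 14). This answers the question of [1] as posed. It also shows that our protocol improves on every such design by a factor $k^{\kappa/2-1-o(1)}$.

For $\Delta>0$ our converse is weaker. For fixed $\kappa$, it is tight up to a polylogarithmic factor in the aspect ratio of the data nodes (Theorem 13(iii)).

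### B. Related work

The closest work is by Sharma, Borah and Harshan [3]. They keep the roots of unity as evaluation points and optimize the encoding basis by local numerical search. Their schemes belong to the class considered here. Makkonen and Hollanti [4] also use roots of unity, for secure matrix multiplication. They give a sufficient mask variance containing the factor $N^{2t-2}$, and improve the condition number bound of [5] to $O(N^{s+2})$. Precision requirements for other coded multiplication problems are studied in [6], [7]. Rational encoders have been used for approximate coded computing [8].

Our nodes come from the classical technique of atomizing a logarithmic potential [9], [10]. Beltrán, Etayo, Marzo and Ortega-Cerdà [11] used it to build well-conditioned polynomials. Lemma 1 is their estimate with an additional avoidance property. Our mask is the standard Kostlan random polynomial. The converse for $\Delta>0$ uses the familiar principle that a matrix near the identity has high rank [12].

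Section II describes the model and the protocol. Sections III and IV analyze accuracy and privacy. Section V proves the lower bounds, and Section VI concludes.

## II. System Model

Throughout, $D\ge2$, $t\ge3$ and $0<\eta\le1/2$. Unless stated otherwise, positive constants $c,C$ depend only on $D$ and may change from line to line. Note that $D,t,s\le\kappa$, and that fixed powers of $\kappa$ can be absorbed into $C^\kappa$.

### A. Schemes, privacy and error

The inputs $X_1,\dots,X_k$ are matrices with entries in $[-r,r]$. We treat one output entry at a time, so $f$ is a scalar polynomial of degree at most $D$. Let $\bar f$ be obtained from $f$ by taking absolute values of the coefficients. For a scalar $y$, $\bar f(y)$ means that all variables are set to $y$.

A *scheme* uses at most $N$ workers. It has distinct complex nodes, namely data nodes $\beta_1,\dots,\beta_k$ and one evaluation node $\alpha_i$ per worker. It also has a degree $d\ge k+t-1$ and a polynomial $q$ of degree at most $d$ that vanishes at no node. Let $\mathcal L=\{p/q:\deg p\le d\}$. Each matrix entry is encoded as
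$$u=\sum_{j=1}^kX_j\phi_j+Z,\qquad \phi_j\in\mathcal L,\quad \phi_j(\beta_l)=\delta_{jl}.$$
The mask $Z$ is any random element of $\mathcal L$ that vanishes at the data nodes. It is independent of the data and is drawn afresh for each entry. Worker $i$ receives $Y_i=u(\alpha_i)$.

Decoding is by interpolation. For each $j$ and each set $S$ of $s$ stragglers, the scheme specifies weights $\lambda_i$, zero on $S$, such that
$$\sum_i\lambda_iG(\alpha_i)=G(\beta_j)\qquad\text{for all }G=F/q^D,\ \deg F\le Dd. \tag{1}$$
Taking $G=f(u)$ recovers $f(X_j)$. Condition (1) requires at least $Dd+s+1$ workers. The schemes of [1], [3] have $q=1$ and $d=k+t-1$.

Privacy is measured per entry position, as in [1]. The distinguishing security $\eta_s$ is the largest total variation distance between the views of $t$ workers under two data vectors in $[-r,r]^k$. The mutual information security $\eta_c$ is the largest mutual information, in bits, between such a view and the data.

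Worker $i$ returns $f(Y_i)$ with an arbitrary error of modulus at most $\varepsilon\bar f(|Y_i|)$, where $|Y_i|$ is taken entrywise. This includes the relative error $\varepsilon=2^{-b_m}$ caused by a $b_m$-bit mantissa in [1], and agrees with it for $f=x^D$. As in [1], the master's arithmetic is treated as exact. The worst-case output error, averaged over the masks, is
$$\operatorname{Err}(f)=\varepsilon\sup_{X,j,S}\ \mathbb E\sum_i|\lambda_i|\,\bar f(|Y_i|).$$
Section IV-B removes the averaging when $\Delta=0$.

### B. The proposed protocol

Represent points of the Riemann sphere by unit vectors $x\in\mathbb C^2$, with affine coordinate $x_1/x_2$. Write
$$[x,y]=x_1y_2-x_2y_1,\qquad \langle x,y\rangle=x_1\bar y_1+x_2\bar y_2,\qquad \rho(x,y)=|[x,y]|.$$
Then $\rho\le1$ is the chordal metric, and $|\langle x,y\rangle|^2=1-\rho(x,y)^2$. A *form* is a homogeneous polynomial in $x$. Its modulus is a function on the sphere. Area is normalized to have total mass one.

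**Lemma 1.** *Let $\Xi$ have at most $a$ points in every cap of radius $m^{-1/2}$. There is a form $H$ of degree $m$ whose zeros are at distance at least $c/\sqrt m$ from one another and from $\Xi$, and whose zero set $\mathcal Z$ satisfies*
$$c\le\frac{|H(x)|}{\min\{1,\sqrt m\,\rho(x,\mathcal Z)\}}\le C\qquad(x\notin\mathcal Z).$$
*Here $c,C$ depend only on $a$.*

*Proof.* For bounded $m$, any suitably separated zeros will do. Let $m$ be large and put $h=m^{-1/2}$. Cut the sphere into cells of diameter $O(h)$ and area $\nu/m$, with $\nu\in\{3,4,5\}$. For example, cut a measure-preserving $\frac12$-Hölder space-filling curve into arcs. We choose $\nu$ zeros for each cell in turn.

Rotate the cell so that it contains the origin of the affine chart. Let $\omega$ be $m$ times the area measure on the cell. By Newton's identities, there is a polynomial $p(z)=z^\nu+a_1z^{\nu-1}+a_2z^{\nu-2}$, with $a_i=O(h^i)$, whose roots have first two power sums $\int z\,d\omega$ and $\int z^2d\omega$. Since $\nu\ge3$, the roots of $p-w$ have the same two power sums. For $|w|\le h^\nu$, they lie in a disk $|z|\le C_1h$.

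The disk $|z|\le(C_1+1)h$ contains $O(1)$ points that belong to $\Xi$, were chosen earlier, or are critical points of $p$. If a root of $p-w$ is within $\delta h$ of such a point $\zeta$, then $|w-p(\zeta)|\le C\delta h^\nu$. For a small constant $\delta$, some $|w|\le h^\nu$ avoids all these disks. Choose the roots of this $p-w$. At each of them $|p'|\ge(\delta h)^{\nu-1}$, so they are also $ch$-separated from one another.

Normalize $H$ so that $\log|H(x)|$ is the sum over the cells of
$$\sum_{y\text{ chosen for the cell}}\log\rho(x,y)-\int\log\rho(x,y)\,d\omega(y).$$
This is possible because the integrals add up to a constant, by rotation invariance. In the chart of a cell,
$$\log\rho(x,y)=\log|1-y/x|-\tfrac12\log(1+|y|^2)+(\text{a function of }x).$$
The masses and first two moments agree. Hence a cell at distance $\rho\ge C_2h$ from $x$, with $C_2$ large, contributes $O(h^3/\rho^3+h^2)$. There are $O(\rho^2/h^2)$ cells within distance $\rho$, so these contributions sum to $O(1)$.

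There remain $O(1)$ cells. For each of them, $\int\log(\rho(x,y)/h)\,d\omega=O(1)$. By separation, they contribute $\log\min\{1,\rho(x,\mathcal Z)/h\}+O(1)$ in total. ∎

In the construction we may assume $\Delta\le Dk$. Otherwise we leave workers idle until $\Delta=Dk$, where $\mu\le2$. Thus $N\le3\kappa k$. Set
$$g=\lfloor\Delta/(2D)\rfloor,\qquad n=t+g,\qquad d=k+n-1,\qquad g'=\Delta-Dg\ge\Delta/2.$$
Then $Dd+s+g'=N-1$.

Apply Lemma 1 with $m=k,d,N$ in this order, each time avoiding all earlier zeros. Call the resulting forms $B,q,P$. The data nodes are the zeros of $B$, and the evaluation nodes are the zeros of $P$. Put $B_j=B/[x,\beta_j]$ and $P_i=P/[x,\alpha_i]$. Then $q(\alpha_i)\ne0$ and
$$|B|,|q|,|P|\le C,\quad |q(\beta_j)|\ge c,\quad |B_j(\beta_j)|\ge c\sqrt k,\quad |P_i(\alpha_i)|\ge c\sqrt N. \tag{2}$$
All nodes are $c/\sqrt N$-separated. By comparing areas,
$$\text{the $\nu$-th nearest node to any given node is at distance at least }c\sqrt{\nu/N}. \tag{3}$$

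The encoder is $u=p/q$, where
$$p(x)=\sum_{j=1}^kX_j\,q(\beta_j)\frac{B_j(x)}{B_j(\beta_j)}\langle x,\beta_j\rangle^{n}+\sigma B(x)\sum_{\nu=0}^{n-1}\xi_\nu\binom{n-1}{\nu}^{1/2}x_1^\nu x_2^{n-1-\nu}. \tag{4}$$
The $\xi_\nu$ are independent standard complex Gaussians. The last sum has variance one at every $x$. The decoder uses $\lambda_i=q(\alpha_i)^D\lambda_i'$, where
$$\lambda_i'=\frac{1}{q(\beta_j)^D}\,\frac{P_i(\beta_j)}{P_i(\alpha_i)}\,\langle\alpha_i,\beta_j\rangle^{g'}\prod_{l\in S}\frac{[\alpha_i,\alpha_l]}{[\beta_j,\alpha_l]}. \tag{5}$$
To verify (1), apply Lagrange interpolation to the form $F(x)\langle x,\beta_j\rangle^{g'}\prod_{l\in S}[x,\alpha_l]$, which has degree $N-1$. In any affine chart containing the nodes, this is a scheme in the sense of Section II-A.

## III. Accuracy Analysis

We first record estimates that will also be used for privacy. Let $\gamma=n/t$ and $M=N/\gamma$. Since $\kappa+\Delta\le(2D+1)\kappa\gamma$, we have $1\le M\le C\kappa\mu$. Define
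$$\rho_{ij}=\rho(\alpha_i,\beta_j),\qquad b_{ij}=\Big(1+\frac1{\sqrt\gamma\,\rho_{ij}}\Big)e^{-\gamma\rho_{ij}^2/2}.$$

**Lemma 2.** *The $\nu$-th largest entry in any row or column of $(b_{ij})$ is at most $C(1+\sqrt{M/\nu})e^{-c\nu/M}$. Consequently, $\sum_jb_{ij}\le CM$ and $\sum_jb_{ij}^3\le CM^{3/2}$.*

*Proof.* The entry $b_{ij}$ decreases with $\rho_{ij}$, so (3) gives the first claim. Summing over $\nu$ gives the others. ∎

The next lemma bounds the magnification due to decoding.

**Lemma 3.** *For all $j$ and $S$, we have $\sum_i|\lambda_i'|\le C^\kappa\mu^{(s+1)/2}$.*

*Proof.* Fix $i$ and put $y=\rho_{ij}\sqrt{(\kappa+\Delta)/\kappa}$. By the triangle inequality and (3), the product in (5) has modulus at most
$$\prod_{\nu=1}^s\Big(1+Cy\sqrt{\kappa\mu/\nu}\Big)\le C^\kappa(1+y)^\kappa\mu^{s/2},$$
where we used $\kappa^s/s!\le e^\kappa$. Also,
$$|\langle\alpha_i,\beta_j\rangle|^{g'}\le e^{-\Delta\rho_{ij}^2/4}\le e^{\kappa/4}e^{-\kappa y^2/4}.$$
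The function $(1+y)e^{-y^2/8}$ is bounded, and $\kappa y^2=N\rho_{ij}^2/\mu$. Hence (2) gives
$$|\lambda_i'|\le C^\kappa\mu^{s/2}\,\frac{e^{-N\rho_{ij}^2/(8\mu)}}{\sqrt N\rho_{ij}}.$$
By (3), these fractions sum to at most $C\sum_\nu\nu^{-1/2}e^{-c\nu/\mu}\le C\sqrt\mu$. ∎

**Theorem 4.** *For every $f$ of degree at most $D$, the protocol satisfies*
$$\operatorname{Err}(f)\le C^\kappa\mu^{(s+1)/2}\,\bar f(\sigma+r\sqrt\mu)\,\varepsilon.$$

*Proof.* By (2) and Lemma 2, the data term of (4) at $\alpha_i$ has modulus at most
$$Cr\sqrt{\gamma/k}\sum_jb_{ij}\le Cr\sqrt{NM/k}\le C\kappa r\sqrt\mu.$$
The mask term has $L^D$ norm at most $C\sigma$. Apply Hölder's inequality to each monomial and use $|q|\le C$. This gives
$$\mathbb E\,|q(\alpha_i)|^D\bar f(|Y_i|)\le C\kappa^D\bar f(\sigma+r\sqrt\mu).$$
Lemma 3 completes the proof. ∎

## IV. Privacy Analysis

### A. Gaussian masks

For a form $H$ of degree $n-1$, put $\|H\|^2=n\int|H|^2$. The weighted monomials in (4) are orthonormal for this norm. We show that, in the view of a coalition, a change of data is equivalent to a short shift of the mask.

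**Lemma 5.** *For every set $T$ of $t$ workers, there are forms $H_1,\dots,H_k$ of degree $n-1$ such that*
$$B(x)H_j(x)=\frac{B_j(x)}{B_j(\beta_j)}\langle x,\beta_j\rangle^n\quad\text{for }x=\alpha_i,\ i\in T,\qquad\text{and}\qquad \sum_j\|H_j\|\le C^\kappa\mu^{(t-1)/2}.$$

*Proof.* Write $n=\sum_{i\in T}n_i$ with $n_i\in\{\lfloor\gamma\rfloor,\lceil\gamma\rceil\}$. For fixed $j$, define
$$\chi_i=\frac{\langle\alpha_i,\beta_j\rangle^{n_i}\langle x,\alpha_i\rangle^{n_i-1}}{[\alpha_i,\beta_j]},\qquad \psi_i=\langle x,\beta_j\rangle^{n_i}-[x,\beta_j]\chi_i,$$
$$H_j=\frac{\langle x,\beta_j\rangle^n-\prod_{i\in T}\psi_i}{[x,\beta_j]\,B_j(\beta_j)}.$$
The numerator vanishes at $\beta_j$, so $H_j$ is a form. The required identity holds because $\psi_i(\alpha_i)=0$.

We have $|\langle x,y\rangle|^{n_i-1}\le Ce^{-\gamma\rho(x,y)^2/2}$ and $\int|\langle x,\alpha_i\rangle|^{2n_i-2}=1/n_i$. Together with $\rho(x,\beta_j)\le\rho_{ij}+\rho(x,\alpha_i)$, these give
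$$\Big(\int|\chi_i|^2\Big)^{1/2}\le Cb_{ij},\qquad \sup|\psi_i|\le1+Cb_{ij}.$$
Let $b_j=\max_{i\in T}b_{ij}$. Telescoping the numerator of $H_j$ and applying Lemma 2, we obtain
$$\|H_j\|\le C^t\sqrt{\frac nk}\sum_{i\in T}b_{ij}\prod_{l\in T\setminus\{i\}}(1+b_{lj})
\le C^t\sqrt{\frac nk}\;b_j(1+b_j)^2\prod_{\nu=4}^t\Big(1+\sqrt{\frac M\nu}\Big).$$
Since $M\le C\kappa\mu$ and $\kappa^t/t!\le e^\kappa$, the last product is at most $C^\kappa\mu^{(t-3)/2}$. Lemma 2 gives $\sum_jb_j(1+b_j)^2\le CtM^{3/2}$. Finally, $\sqrt{n/k}\le2\kappa/\sqrt M$. Thus $\sum_j\|H_j\|\le C^\kappa M\mu^{(t-3)/2}$, which proves the claim. ∎

**Theorem 6.** *With $A=C^\kappa\mu^{(t-1)/2}$ for a suitable $C\ge1$, the protocol satisfies*
$$\eta_s\le\sqrt2\,Ar/\sigma,\qquad \eta_c\le(Ar/\sigma)^2/\ln2.$$

*Proof.* Let $v(X)$ be the coordinate vector of $\sigma^{-1}\sum_jX_jq(\beta_j)H_j$ in the orthonormal basis. By Lemma 5, the view of $T$ is a fixed function of $\xi+v(X)$, and $\|v(X)\|\le Ar/\sigma$. The relative entropy between the views under $X$ and $X'$ is therefore at most $\|v(X)-v(X')\|^2$ nats. Pinsker's inequality gives the first bound. The second holds because mutual information is at most the average relative entropy to the view under $X'=0$. ∎

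Combining the two analyses gives the achievable trade-off.

**Theorem 7.** *For every $N\ge D(k+t-1)+s+1$, there is a scheme with $\eta_s\le\eta$ and $\eta_c\le\eta^2$ such that every $f$ of degree at most $D$ satisfies*
$$\operatorname{Err}(f)\le\Big(\frac{CN}{N-Dk}\Big)^{\kappa/2}\bar f(r/\eta)\,\varepsilon.$$

*Proof.* Take $\sigma=2Ar/\eta$. Theorem 6 gives the privacy bounds. Moreover, $\bar f(\sigma+r\sqrt\mu)\le(3A)^D\bar f(r/\eta)$. Substitute this into Theorem 4. ∎

**Remark 1.** If also $N\ge(1+\delta)Dk$, then $\mu\le1+1/\delta$, and the bound does not depend on $k$.

### B. Bounded masks

The error bound of [1] holds for every realization of a truncated mask. In the same setting, our protocol also has a guarantee of this kind.

**Corollary 8.** *For $\Delta=0$, there is a scheme with $\eta_s\le\eta$ that meets the error bound of Theorem 7 for every realization of its masks.*

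*Proof.* Here $n=t$. Draw $\xi$ uniformly from the unit ball of $\mathbb C^t$, and take $\sigma=2tAr/\eta$. Any two shifts $v(X),v(X')$ are within $\eta/t$ of each other. The two shifted balls therefore share a ball of radius $1-\eta/(2t)$. Hence $\eta_s\le1-(1-\eta/(2t))^{2t}\le\eta$.

By Cauchy–Schwarz, the mask term of (4) is always at most $C\sigma$ in modulus. The proofs of Theorems 4 and 7 now apply without expectations. The extra factor $t^D$ is absorbed into $C^\kappa$. ∎

## V. Optimality Analysis

### A. Lower bounds

Fix an arbitrary scheme with $\eta_s\le\eta$ and finite error, and put
$$\Gamma=(32\eta/r)^D\operatorname{Err}(x^D)/\varepsilon.$$
In this section distances are Euclidean, $B(z)=\prod_j(z-\beta_j)$, and $P(z)=\prod_i(z-\alpha_i)$. We first combine privacy and decodability into a single rational function.

**Lemma 9.** *Let $j\le k$, $|T|=t$ and $|S|=s$, and put $\Pi(z)=\prod_{i\in T}(z-\alpha_i)^D\prod_{i\in S}(z-\alpha_i)$. There are numbers $c_i$, zero on $T\cup S$, with $\sum c_i=1$ and $\sum|c_i|\le\Gamma$, such that*
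$$R(z):=\frac1{z-\beta_j}-\sum_i\frac{c_i}{z-\alpha_i}=\frac{B(z)^D\,\Pi(z)\,Q(z)}{P(z)(z-\beta_j)^{D+1}} \tag{6}$$
*for a polynomial $Q$ of degree at most $\Delta$. In particular, $\Gamma\ge1$. The statement remains true after any Möbius transformation that keeps the nodes finite.*

*Proof.* Suppose that a complex random variable $V$ and its shift $V+\delta$ are within total variation distance $\eta$. We claim that
$$|\delta|\le16\eta\,\mathbb E|V|. \tag{7}$$
Indeed, for $\delta\neq0$, the variable $\operatorname{Re}(V/\delta)$ lies in any half-open unit interval with probability at most $\eta$. With probability at least $1/2$, its modulus is therefore at least $\frac12\lfloor1/(2\eta)\rfloor\ge1/(8\eta)$.

Using the weights for $(j,S)$, define the seminorm $\|u\|=(\sum_i|\lambda_i||u(\alpha_i)|^D)^{1/D}$ on $\mathcal L$. The data $X=0$ give $\mathbb E\|Z\|^D\le(r/(32\eta))^D\Gamma$. Compare these data with $X=re_j$, where $e_j$ is the $j$-th unit vector. Applying (7) to each single share gives $\|\phi_j\|\le\Gamma^{1/D}/2$.

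Let $v\in\mathcal L$ have least seminorm subject to $v(\beta_l)=\delta_{jl}$ and $v(\alpha_i)=0$ for $i\in T$. These conditions are feasible because $d\ge k+t-1$. By Hahn–Banach, there is a linear functional $\Psi$ with $|\Psi(u)|\le\|u\|$ and $\Psi(v)=\|v\|$ that annihilates every $u$ vanishing on $T$ and at all data nodes.

For functions that vanish at the data nodes, $\Psi$ thus depends only on the values on $T$. The coalition can apply this rule to its view. It obtains $\Psi(Z)$ under $X=0$, and $\Psi(Z)+r\Psi(\phi_j-v)$ under $X=re_j$. By (7), $|\Psi(\phi_j-v)|\le\Gamma^{1/D}/2$. Hence $\|v\|\le\Gamma^{1/D}$.

Put $c_i=\lambda_iv(\alpha_i)^D$, so that $\sum|c_i|\le\Gamma$. We apply (1) to three kinds of functions.

- Taking $G=v^D$ gives $\sum c_i=1$, so $R=O(z^{-2})$ at infinity.
- Taking $G=v^D/(z-\beta_l)^\nu$ for $1\le\nu\le D$ shows that $R$ vanishes to order at least $D$ at each $\beta_l\ne\beta_j$.
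- Taking $G=v^D/(z-\alpha_i)^\nu$ for $1\le\nu<D$ shows that $R$ vanishes to order at least $D-1$ on $T$. On $T\cap S$ we have $\lambda_i=0$, so $\nu=D$ gives one further zero.

These facts give (6), with $\deg Q\le N+D-1-Dk-Dt-s=\Delta$. Finally, Möbius transformations preserve the residues and the orders of the differential $R\,dz$. ∎

We now choose a coalition and a straggler set for each $j$. Let $T$ and $S$ consist of the $t$ and the $s$ evaluation nodes nearest to $\beta_j$, with a common tie-breaking rule. Denote the resulting functions by $R_j,\Pi_j,Q_j$. Note that $\deg\Pi_j=\kappa+D-1$. Let $\tau_j$ be the distance from $\beta_j$ to its $\max(t,s)$-th nearest evaluation node. Define the $k\times k$ matrix
$$W_{jl}=\frac{B'(\beta_l)^D\,\Pi_l(\beta_l)}{P(\beta_l)}\,Q_j(\beta_l).$$
The residue at $\beta_j$ in (6) and the degree bound on $Q_j$ give
$$W_{jj}=1,\qquad \operatorname{rank}W\le\Delta+1. \tag{8}$$
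We will show that a small $\Gamma$ forces too many small off-diagonal entries. The next lemma handles data nodes that are far from the evaluation nodes.

**Lemma 10.** *If $\nu$ other data nodes lie within distance $y\le\tau_j/2$ of $\beta_j$, then $\Gamma\ge(\tau_j/(2y))^\nu$.*

*Proof.* Let $G(z)=\prod(\beta_j-\beta')/(z-\beta')$, where $\beta'$ runs over these nodes. The residue theorem for $R_jG$ gives $1=\sum_ic_iG(\alpha_i)$. If $c_i\ne0$, then $|\alpha_i-\beta_j|\ge\tau_j$, so $|G(\alpha_i)|\le(2y/\tau_j)^\nu$. ∎

Put $K=\kappa+2$. An *$h$-cluster* is a set of $K$ data nodes in one half-open dyadic square of side $h$. Its *leader* is a member closest to the set of evaluation nodes. By Lemma 10, a leader $\beta_l$ satisfies
$$\Gamma\ge(\tau_l/(4h))^{\kappa+1}\qquad\text{if }\tau_l\ge4h. \tag{9}$$

**Lemma 11.** *Let $J$ index leaders of $h$-clusters in distinct squares, and let $\varrho\ge8h$. Suppose that $|\beta_j-\beta_l|\ge\varrho$ and $\tau_j,\tau_l\le\varrho/2$ for all $l\in J$. Then*
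$$\sum_{l\in J}|W_{jl}|\le C^\kappa\,\Gamma\,(h/\varrho)^{\kappa-2}.$$

*Proof.* Write $R_j=\sum_xa_x/(z-x)$, where $x$ runs over its poles. Then $\sum|a_x|\le2\Gamma$. Fix $l\in J$. Put $d_x=|x-\beta_l|$ and $\theta=\lim_{z\to\beta_l}R_j(z)/(z-\beta_l)^D$. Every zero of $\Pi_j$ is at distance at least $|\beta_j-\beta_l|/2$ from $\beta_l$. Hence (6) gives
$$|W_{jl}|=|\theta\,\Pi_l(\beta_l)|\,\frac{|\beta_l-\beta_j|^{D+1}}{|\Pi_j(\beta_l)|}\le\frac{C^\kappa}{\varrho^{\kappa-2}}\,|\theta\,\Pi_l(\beta_l)|.$$
We claim that
$$|\theta\,\Pi_l(\beta_l)|\le C^\kappa h^{\kappa-2}\sum_x|a_x|\,(1+d_x/h)^{-3}. \tag{10}$$
This suffices, since leaders in distinct squares satisfy $\sum_{l\in J}(1+|x-\beta_l|/h)^{-3}\le C$ for every $x$.

Let $G$ be rational and bounded at infinity, with only simple poles, all at other members of the cluster of $\beta_l$. These members differ from $\beta_j$, so $R_j$ vanishes there. The residue theorem for $R_jG/(z-\beta_l)^{D+1}$ gives
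$$|\theta\,G(\beta_l)|\le\sum_x|a_x|\,|G(x)|\,d_x^{-D-1}. \tag{11}$$
Let $\delta_1\le\delta_2\le\cdots$ be the distances from $\beta_l$ to the evaluation nodes.

*Case 1: $\tau_l\le4h$.* Take $G=(z-\alpha_*)/(z-\beta')$, where $\alpha_*$ is the evaluation node nearest to $\beta_l$ and $\beta'$ is another member of the cluster. Then
$$|G(\beta_l)|\ge\delta_1/(2h),\qquad |\Pi_l(\beta_l)|\le\delta_1^2\delta_2^D(4h)^{\kappa-3}.$$
Every pole $x\ne\alpha_*$ has $d_x\ge\delta_2$ and $|x-\alpha_*|\le2d_x$. It also has $|x-\beta'|\ge\delta_1$. For evaluation nodes this follows from the choice of the leader, and for $x=\beta_j$ from $\varrho-2h\ge\tau_l$. Now (11) yields
$$|\theta\,\Pi_l(\beta_l)|\le(4h)^{\kappa-2}\sum_{x\ne\alpha_*}|a_x|\Big(\frac{\delta_2}{d_x}\Big)^D\frac{\delta_1}{|x-\beta'|}.$$
Both fractions are at most $\min\{1,8h/d_x\}$. Since $D+1\ge3$, (10) follows.

*Case 2: $\tau_l>4h$.* Let $\nu<\max(t,s)\le\kappa$ be the number of evaluation nodes at distance less than $\tau_l$ from $\beta_l$. Let $G$ be the ratio of monic polynomials whose zeros are these nodes and whose poles are the other $\kappa+1$ members of the cluster. Then
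$$|G(\beta_l)|\ge\frac{\delta_1\cdots\delta_\nu}{(2h)^{\kappa+1}},\qquad |\Pi_l(\beta_l)|\le\delta_1\cdots\delta_\nu\,\tau_l^{\kappa+D-1-\nu}.$$
Only poles with $d_x\ge\tau_l$ contribute to (11). For these, $|G(x)|\le(2d_x)^\nu(2/d_x)^{\kappa+1}$. Therefore
$$|\theta\,\Pi_l(\beta_l)|\le C^\kappa h^{\kappa+1}\sum_{d_x\ge\tau_l}|a_x|\,d_x^{-3},$$
which again gives (10). ∎

It remains to find many clusters of a common size.

**Lemma 12.** *Suppose that a set $U$ of data nodes is covered by at most $|U|/(2K)$ dyadic squares of side $h_0$. Let $m_i$ count the dyadic squares of side $2^{-i}h_0$ that contain at least $K$ points of $U$. Then $\sum_{i\ge0}m_i\ge|U|/(8K)$. In particular, $m_i\ge2^{-i}|U|/(16K)$ for some $i$.*

*Proof.* Call the counted squares heavy. At least half of $U$ lies in heavy squares of side $h_0$. Each such point lies in a non-heavy child of some heavy square. A heavy square accounts for at most $4K$ points in this way. ∎

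**Theorem 13.** *Every scheme with $\eta_s\le\eta$ satisfies $\operatorname{Err}(x^D)\ge L\,(r/\eta)^D\varepsilon$ in each of the following cases.*

*(i) $\Delta=0$ and $L=(cN/\kappa)^{\kappa/2}$.*

*(ii) $\Delta=0$, the evaluation nodes lie on a circle or a line, and*
$$L=\Big(\frac{ck}{\kappa\log(2k)}\Big)^{\kappa-1}.$$

*(iii) $\Delta\ge0$, $k\ge2$, $\Phi$ is the ratio of the largest to the smallest distance between data nodes, and*
$$L=\Big(\frac{ck}{\kappa(\Delta+1)\log(2\Phi)}\Big)^{\kappa/2}.$$

*Proof.* It suffices to prove these bounds for $\Gamma$. Since $\Gamma\ge1$, we may assume that $k/\kappa$ exceeds a large constant.

*Normalization for (i) and (ii).* By an affine change, let the unit disk be a smallest closed disk containing at least $k/32$ data nodes. The disk $|z|\le2$ is covered by 16 disks of radius less than one. Hence at least $k/2$ data nodes lie outside it. Apply $z\mapsto1/(z-\zeta)$, where $|\zeta|=3/2$ and $\zeta$ is not a node. We obtain two sets of at least $k/32$ data nodes each, contained in $|z|\le2$ and at distance at least $1/9$ from each other. Define $W$ in this coordinate.

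Suppose that the two sets have subsets $U_1,U_2$ of size at least $k/64$, each covered by at most $k/(128K)$ dyadic squares of side $h_0\le1/72$. We claim that
$$\Gamma\ge c^\kappa\min\{h_0^{-(\kappa+1)},\ k\,h_0^{-(\kappa-2)}\}. \tag{12}$$
Lemma 12 gives, in each subset, at least $c2^{-i}k/K$ leaders in distinct squares of some side $2^{-i}h_0$. The two values of $i$ may differ. If one of these leaders has $\tau>1/18$, then (9) proves (12).

Otherwise, choose uniformly random leaders $\beta_j\in U_1$ and $\beta_l\in U_2$, independently. Apply Lemma 11 in both directions with $\varrho=1/9$. Since $2^i2^{-i(\kappa-2)}\le1$, we get
$$\mathbb E\big(|W_{jl}|+|W_{lj}|\big)\le C^\kappa\,\Gamma\,h_0^{\kappa-2}/k.$$
By (8), $W$ has rank one and $W_{jl}W_{lj}=1$. The left side is therefore at least 2, which proves (12).

*(i)* Take for $h_0$ a power of two comparable to a large constant times $\sqrt{\kappa/k}$. Then $k/(128K)$ squares cover the whole disk $|z|\le2$, and (12) gives $\Gamma\ge(ck/\kappa)^{\kappa/2}$. Finally, $N=Dk+\kappa\le(D+1)k$.

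*(ii)* Put $\Lambda=\kappa+\log_2\Gamma$. We show that $\Gamma\ge(ck/\Lambda)^{\kappa-1}$, and may assume that $k/\Lambda$ is large. After normalization, the evaluation nodes still lie on a circle or line $\mathcal C$.

For dyadic $y<1$, consider the data nodes in $|z|\le2$ whose distance from $\mathcal C$ is in $[y,2y)$. For $y=1$, take all those at distance at least one. In either case, they are covered by $O(1/y)$ squares of side $y/8$. By Lemma 10, each square contains at most $1+\log_2\Gamma$ of them.

Thus at most $C\Lambda/h_0$ data nodes in the disk are at distance at least $h_0$ from $\mathcal C$. The others are covered by $C/h_0$ dyadic squares of side $h_0$. So (12) applies with $h_0$ comparable to a large constant times $\Lambda/k$, and gives the desired bound. To finish, note that either $\Gamma\ge k^\kappa$ or $\Lambda\le\kappa\log_2(2k)$.

*(iii)* Cover the data nodes by four dyadic squares of side comparable to their diameter. Only $O(\log(2\Phi))$ of the numbers $m_i$ in Lemma 12 are nonzero. At some scale $h$, there are therefore $m(\Delta+1)$ leaders in distinct squares, where
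$$m\ge\frac{ck}{\kappa(\Delta+1)\log(2\Phi)}.$$
We may assume that $m$ is large. Put $\varrho=c_1\sqrt m\,h\ge8h$, with $c_1$ small enough that at most $m/8$ leaders lie within distance $\varrho$ of any leader. If some leader has $\tau>\varrho/2$, then (9) finishes the proof.

Otherwise, select each leader independently with probability $4/m$. Discard every selected leader that has another selected leader within distance $\varrho$. The remaining set $J$ has $\mathbb E|J|\ge2(\Delta+1)$.

Let $W_J$ be the principal submatrix on $J$. By (8), $W_J-I$ has zero diagonal and acts as $-I$ on a subspace of dimension at least $|J|-\Delta-1$. Its nuclear norm is therefore at least $|J|-\Delta-1$, and so is the sum of the moduli of its entries. Taking expectations and applying Lemma 11,
$$\Delta+1\le(4/m)^2\,m(\Delta+1)\,C^\kappa\,\Gamma\,m^{-(\kappa-2)/2}.$$
Hence $\Gamma\ge(cm)^{\kappa/2}$. ∎

**Remark 2.** The proof compares only datasets that differ in one entry. It therefore also applies under entrywise $(\epsilon_0,\delta_0)$-differential privacy, as used in [3], whenever $\epsilon_0+\delta_0\le\eta$.

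**Remark 3.** Data-dependent masks cannot improve the dependence on $k$. Let $u\in\mathcal L$ have any conditional law with $u(\beta_j)=X_j$ and $\eta_s\le1/2$. Couple the encodings $u,u'$ of $0$ and $re_j$ so that they agree on $T$ with probability at least $1/2$. On that event, $(u'-u)/r$ meets the conditions defining $v$ in Lemma 9. Hence $r\|v\|/2\le\mathbb E\|u\|+\mathbb E\|u'\|$. Theorem 13 follows with $(r/\eta)^D$ replaced by $r^D$.

**Remark 4.** The lower bounds use only $t\ge2$. For $t=2$, the proof of Lemma 5 uses $\sum_jb_{ij}^2\le CM\log(2M)$ in place of the sum of cubes. Theorem 7 then holds with an extra factor $\log^D(2\mu)$.

### B. Comparison with ALCC

We now show that the exponent in Theorem 13(ii) is attained by the encoder of [1] once its nodes are moved. That encoder interpolates the data at $\beta_1,\dots,\beta_k$ and independent complex Gaussians at $\beta_{k+1},\dots,\beta_{k+t}$. It evaluates the result at the $N$-th roots of unity.

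**Theorem 14.** *Fix $D,t,s$, and let $\Delta=0$ and $k\ge2$. Choose*
$$\beta_j=(1-1/k)e^{2\pi\mathrm ij/k}\quad(j\le k),\qquad \beta_{k+l}=(1+1/k)e^{2\pi\mathrm il/t}\quad(l\le t).$$
*For a suitable noise variance, ALCC has $\eta_s\le\eta$ and $\operatorname{Err}(f)=O(k^{\kappa-1}\log k)\,\bar f(r/\eta)\,\varepsilon$.*

*Proof.* Here constants may also depend on $t$ and $s$. On the annulus $1\le|z|\le1+1/k$, the polynomial $B(z)=z^k-(1-1/k)^k$ satisfies $c\le|B|\le C$. Also $|B'(\beta_j)|\ge k/e$ for $j\le k$. For any set $T$ of $t$ points in the annulus, put
$$v_{T,j}(z)=\frac{B(z)}{(z-\beta_j)B'(\beta_j)}\prod_{\alpha\in T}\frac{z-\alpha}{\beta_j-\alpha}.$$
For $z$ in the annulus, the triangle inequality gives
$$\sum_{j\le k}|v_{T,j}(z)|\le\frac Ck\sum_{j\le k}\Big(\frac1{|z-\beta_j|}+\frac1{\operatorname{dist}(\beta_j,T)^t}\Big)\le Ck^{t-1}. \tag{13}$$

Let $T$ be the nodes of a coalition. Subtracting $\sum_jX_jv_{T,j}$ from $u$ removes the data without changing the coalition's view. By (13), it shifts each Gaussian by $O(rk^{t-1})$. As in Theorem 6, a standard deviation $\sigma=Crk^{t-1}/\eta$ gives $\eta_s\le\eta$.

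Next let $T$ be the set of mask nodes. Then (13) bounds the data part of every share by $Crk^{t-1}$. The Lagrange polynomials of the mask nodes are $O(1)$ on the unit circle. Hence every share has $L^D$ norm $O(\sigma)$.

Finally, the decoding weights satisfy $|\lambda_i|\le2(2k)^s/(N|\beta_j-\alpha_i|)$. Their moduli sum to $O(k^s\log k)$. Hölder's inequality and the identity $D(t-1)+s=\kappa-1$ complete the proof. ∎

For fixed $D,t,s$ and $\Delta=0$, the results are summarized below. The last column uses the values of $D,t,s$ from the experiments in [1].

| Design | Optimal amplification | $D=2,\ t=3,\ s=0$ |
|---|---|---|
| Evaluation at roots of unity, with any data nodes, basis and mask | $k^{\kappa-1}$, up to logarithms | $k^{4+o(1)}$ |
| Unrestricted nodes, attained by (4) | $\Theta(k^{\kappa/2})$ | $\Theta(k^{5/2})$ |

## VI. Conclusion

At the worker count of ALCC and for $t\ge3$, evaluating $x^D$ with error $e_0$ and leakage $\eta$ requires
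$$b_m=\log_2\frac{(r/\eta)^D}{e_0}+\frac\kappa2\log_2\frac N\kappa\pm O_D(\kappa)$$
mantissa bits in the model of Section II, and this many suffice. For fixed $\kappa$, evaluation on a circle raises the coefficient $\kappa/2$ to $\kappa-1$.

The lower bounds concern interpolation decoders and worst-case rounding errors. We have not optimized the constants and make no numerical claim for small batches. The case $t=1$, the logarithmic gap for $t=2$, and the removal of the aspect ratio from Theorem 13(iii) remain open.
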